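# Minimax uniform convergence rate of functional principal component analysis under a multilevel weighing scheme

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Unified weighing schemes for functional data give each curve one weight. This paper lets the weight vary with the resolution level. It thereby determines, up to constants, the minimax uniform rate for an eigenfunction of fixed index, for arbitrary numbers $m_1,\dots,m_n\ge2$ of noisy observations at independent random times. The assumptions are Hölder smoothness of order $\alpha\ge1$, an eigengap, and finite-moment conditions that include a moment equivalence for the process. The same estimator gives a root-$n$ eigenvalue, and the uniform rate can be attained without knowing $\alpha$. For $\alpha=2$, the rate is never slower than the bound of Yan, Pu, Zhou, and Xun (2019), whichever weights and bandwidths are used there. For some unbalanced designs it is faster by a power of $n$.

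## 1. Introduction

Suppose that $n$ random curves are measured with error, the $i$th at $m_i$ random times. The $m_i$ can be very unequal, for example when a small intensive study is pooled with a large survey. One must then decide how much each curve should count. Yao, Müller, and Wang (2005) weigh all observations equally (OBS), and Li and Hsing (2010) weigh all subjects equally (SUBJ). Zhang and Wang (2016) allow general weights, and Zhang and Wang (2018) optimise them for the mean and covariance.

For functional principal component analysis (FPCA), Hall, Müller, and Wang (2006) showed that sparse data give a one-dimensional nonparametric rate for eigenfunctions and, with undersmoothing, a root-$n$ rate for eigenvalues. Yan, Pu, Zhou, and Xun (2019, Theorem 3.1) gave almost sure bounds under general weights, and left the optimal eigenfunction rate open.

Later work goes in several directions. Zhou, Wei, and Yao (2025) give $L^2$ and uniform bounds for diverging indices, and Yan and Yao (2026) obtain minimax $L^2$ rates when all $m_i$ have the same order. Holzmann and Wilk (2026) obtain minimax uniform rates on a common grid. Cai, Li, and Hu (2026) develop uniform inference across sampling regimes. For unequal sampling, Gupta and Sriperumbudur (2026) bound the risks for the mean and covariance. Belhakem (2026) studies pooled FPCA for heterogeneous groups and lists general heterogeneous sparse rates as unresolved.

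The closest work in method is Cai, Chakraborty, and Vuursteen (2025). They use level-dependent inverse-variance weights to find the minimax $L^2$ rate for the *mean* under unequal sampling, up to logarithmic factors. We take the idea of such weights from them.

This article settles the uniform rate for eigenfunctions, with no logarithmic gap, for every design with $m_i\ge2$. It assumes a fixed index with an eigengap, Hölder smoothness, and the moment conditions of Appendix A.1. The result does not follow from covariance rates, which are two-dimensional. The rate is a sum over resolution levels, and in general no single level determines it. The lower bound therefore perturbs all levels at once.

Section 2 defines the estimator, Section 3 states the results, and Section 4 evaluates them for three designs. Section 5 discusses their scope. Conditions and proofs are in the Appendix.

## 2. Model and methodology

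Let $X$ be a process on $[0,1]$ with mean $\mu$, covariance $\gamma$, and $G(s,t)=E\{X(s)X(t)\}$. We observe the times $T_{ik}$ and
$$Y_{ik}=X_i(T_{ik})+\varepsilon_{ik},\qquad i=1,\dots,n,\quad k=1,\dots,m_i .$$
The times have an unknown density $f$. The integers $m_i\ge2$ are nonrandom and may depend on $n$ in any way. Kernels are identified with their integral operators, and $(a\otimes c)(s,t)=a(s)c(t)$.

### 2.1. Multilevel local-polynomial smoother

Let $\alpha\ge1$ be the smoothness, and fix a degree $r\ge\lceil\alpha\rceil-1$. For $\alpha=2$ one can take $r=1$, so that the fits are locally linear.

Let $P_l$ be the orthogonal projection of $L^2[0,1]$ onto the functions that are polynomials of degree at most $r$ on each dyadic cell of length $2^{-l}$. Put $P_{-1}=0$ and $D_l=P_l-P_{l-1}$. Write $P_{l,t}=P_l(t,\cdot)$ and $D_{l,t}=D_l(t,\cdot)$. The weight of subject $i$ at level $l$ is
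$$w_{il}=\frac{m_{il}}{N_l},\qquad m_{il}=\min\{m_i,2^{l(\alpha+1)}\},\qquad N_l=\sum_{i=1}^n m_{il}.$$
Subjects count equally at level $0$, as in SUBJ. At very fine levels they count in proportion to $m_i$, as in OBS for the mean.

For bounded functions $a$ and $c$, let
$$U_i(a,c)=\frac1{m_i(m_i-1)}\sum_{k\ne k'}a(T_{ik})Y_{ik}\,c(T_{ik'})Y_{ik'} .$$
We estimate $f$, $F=\mu f$ and $H=G\cdot(f\otimes f)$ by
$$\hat f(t)=\sum_{l=0}^L\sum_i\frac{w_{il}}{m_i}\sum_kD_{l,t}(T_{ik}),\qquad 
\hat F(t)=\sum_{l=0}^L\sum_i\frac{w_{il}}{m_i}\sum_kD_{l,t}(T_{ik})Y_{ik},$$
$$\hat H(s,t)=\sum_{l=0}^L\sum_iw_{il}\{U_i(P_{l,s},P_{l,t})-U_i(P_{l-1,s},P_{l-1,t})\}.$$
The level $L$ is given in (2) below. The last sum telescopes in expectation, as in multilevel Monte Carlo (Giles, 2008). With $w_{il}\equiv1/n$ it reduces to a sieve estimator of the form used by Yan and Yao (2026).

### 2.2. Functional principal component analysis

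With $\tilde f=\max(\hat f,1/n)$, define
$$\hat\gamma(s,t)=\frac{\hat H(s,t)-\hat F(s)\hat F(t)}{\tilde f(s)\tilde f(t)} .$$
Let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ be the eigenvalues of $\gamma$, with unit eigenfunctions $\phi_1,\phi_2,\dots$. Let $\hat\lambda_j$ be the $j$th largest positive eigenvalue of $\hat\gamma$, and $\hat\phi_j$ a unit eigenfunction satisfying the eigenequation at every point. If there is no such eigenvalue, set $\hat\lambda_j=0$ and $\hat\phi_j=1$. Signs are not identified, so the loss is
$$d_\infty(\hat\phi_j,\phi_j)=\min_{\pm}\sup_{t\in[0,1]}|\hat\phi_j(t)\pm\phi_j(t)| .$$

## 3. Main results about convergence rates

Group the levels into blocks $\mathcal B_b=\{l:2^b\le l+1<2^{b+1}\}$ for $b\ge0$, and put
$$v_l=\frac{2^l}{N_l},\qquad V_J=\sum_{l\le J}v_l,\qquad S_J=\sum_{b\ge0}\Big(2^b\sum_{l\in\mathcal B_b,\ l\le J}v_l\Big)^{1/2}.\tag{1}$$
Here $v_l$ is the variance scale of level $l$, and $S_J$ is a discrete form of the entropy integral of Dudley (1967). The rate and the final level are
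$$\rho_n=\rho_n(\alpha)=\min_{J\ge0}\,(2^{-\alpha J}+S_J),\qquad L=\max\{J:S_J\le2^{-\alpha J}\}.\tag{2}$$
Both depend only on $\alpha$ and $m_1,\dots,m_n$.

Let $\mathcal P_\alpha=\mathcal P_\alpha(q,B,j)$ be the class of models satisfying conditions (A)–(D) in the Appendix, with moment index $q$ and bound $B$. Constants, including those implied by $\lesssim$ and $\asymp$, may depend on $\alpha,r,q,B,j$. They do not depend on $n$ or on the $m_i$.

**Theorem 3.1:** *Let $\alpha\ge1$ and $q>2+2/\alpha$, and put*
$$\Pi_n=(\log n)^q(\log n/n)^{\kappa},\qquad\kappa=\frac{\alpha q-2\alpha-2}{4\alpha+2}>0 .$$
*There are constants $C$ and $n_0$ with the following property. For all $n\ge n_0$, all $m_1,\dots,m_n\ge2$, all models in $\mathcal P_\alpha$ and all $1\le x\le2\log n$, with probability at least $1-C(e^{-x}+\Pi_n)$:*

(a) *the estimated eigenvalue satisfies*
$$|\hat\lambda_j-\lambda_j|\le C(x/n)^{1/2};$$

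(b) *the estimated eigenfunction satisfies*
$$d_\infty(\hat\phi_j,\phi_j)\le C\{\rho_n+(xV_L)^{1/2}\}.$$

*Since $V_L\lesssim\rho_n^2$, the two errors are $O_P(n^{-1/2})$ and $O_P(\rho_n)$.*

The same $L$ serves for both parts, so the eigenvalue needs no undersmoothing.

For $\alpha=2$, the eigenfunction bound of Yan et al. (2019) is the sum of
$$b_n(h,\omega)=h^2+\Big\{\log n\Big[\sum_i m_i\omega_i^2/h+\sum_im_i(m_i-1)\omega_i^2\Big]\Big\}^{1/2}$$
and further nonnegative terms, where $h$ is a bandwidth and $\sum_im_i\omega_i=1$. To compare the two results, put
$$R_n=\inf_{0<h\le1}\Big[h^2+\Big\{\frac{\log n}{\sum_i\min(1,m_ih)}\Big\}^{1/2}\Big].$$

**Corollary 3.2:**

(a) *If the conditions of Theorem 3.1 hold with $q>6+4/\alpha$, then almost surely*
$$\hat\lambda_j-\lambda_j=O\{(\log n/n)^{1/2}\},\qquad d_\infty(\hat\phi_j,\phi_j)=O\{\rho_n+(V_L\log n)^{1/2}\}.$$

(b) *For $\alpha=2$ and large $n$, uniformly over designs, weights $\omega$ and bandwidths $h\le1$,*
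$$\rho_n+(V_L\log n)^{1/2}\lesssim R_n\lesssim b_n(h,\omega).$$

The rates in probability cannot be improved for any design.

**Theorem 3.3:** *Let $\alpha\ge1$ and $q>2+2/\alpha$, and let $B$ exceed a constant depending on $\alpha,q,j$. There is $c>0$ such that, for all large $n$ and all $m_1,\dots,m_n\ge2$,*
$$\inf_{\tilde\lambda}\sup_{\mathcal P_\alpha}P(|\tilde\lambda-\lambda_j|\ge cn^{-1/2})\ge\tfrac14,\qquad
\inf_{\tilde\phi}\sup_{\mathcal P_\alpha}P\{d_\infty(\tilde\phi,\phi_j)\ge c\rho_n\}\ge\tfrac14 .$$
*The infima are over all estimators. The bounds already hold for Gaussian $X$ with $\mu=0$, $f=1$ and standard normal errors. For $\alpha=2$, they hold among covariances whose second partial derivatives are all uniformly bounded.*

Thus $\rho_n$ is the minimax rate over $\mathcal P_\alpha$, and this remains true under the exact smoothness conditions of Yan et al. (2019). The last result shows that $\alpha$ need not be known.

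**Theorem 3.4:** *Fix $\bar\alpha>1$, $q>4$, $B$, $j$ and $\epsilon\in(0,1)$. There are an estimator $\check\phi_j$ and a constant $C$, which depend on these quantities but not on $\alpha$, such that for all large $n$ and all $m_1,\dots,m_n\ge2$,*
$$\sup_{1\le\alpha\le\bar\alpha}\ \sup_{\mathcal P_\alpha}P\{d_\infty(\check\phi_j,\phi_j)>C\rho_n(\alpha)\}\le\epsilon .$$

## 4. Examples

**Corollary 4.1:** *Let $\alpha=2$.*

(a) *Balanced design. If all $m_i=m$, then $\rho_n\asymp n^{-1/2}+\{\log(nm)/(nm)\}^{2/5}$.*

(b) *Mixed design. Fix $\beta\in(2/5,1)$. If $\lceil n^\beta\rceil$ curves have $m_i\ge n$ and the others have $m_i=2$, then, with constants depending on $\beta$,*
$$\rho_n\asymp n^{-(2+\beta)/6}(\log n)^{1/2},\qquad R_n\asymp\min\{(\log n/n)^{2/5},(\log n/n^\beta)^{1/2}\}.$$

(c) *Power-law design. If $m_i=\lceil2(n/i)^{3/2}\rceil$, then*
$$\rho_n\asymp n^{-1/2}\log n,\qquad R_n\asymp(\log n/n)^{3/7}.$$

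Part (a) is the familiar transition from sparse to dense data.

In (b), the gain is a power of $n$ for every $\beta\in(2/5,1)$. For $\beta=4/5$, the exponent improves from $2/5$ to $7/15$. The reason is that the many sparse curves estimate the coarse levels well, while the few dense curves estimate the fine levels well. A single weight per curve does not separate these two roles.

In (c), each level $l\le L$ taken alone has uniform error scale $\{(l+1)v_l\}^{1/2}\lesssim(\log n/n)^{1/2}$. The larger minimax rate $n^{-1/2}\log n$ comes from accumulation over levels.

## 5. Discussion

Theorems 3.1 and 3.3 answer the optimal-rate question of Yan et al. (2019) over the classes $\mathcal P_\alpha$. The comparison with their theorem has three qualifications.

- The rate is attained by a new estimator. Corollary 3.2(b) compares it with their stated bound, and is not a lower bound on the risk of their smoother.
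- They do not assume the moment equivalence (C2). It holds for all Gaussian processes, and for processes with independent scores whose standardised $2q$th moments are bounded.
- For $\alpha=2$, our rates in probability need $q>3$, and our almost sure statement needs $q>8$.

Diverging indices and informative observation times are not treated.

## Appendix

### A.1 Regularity conditions

With $k_\alpha=\lceil\alpha\rceil-1$, let $\|g\|_{(\alpha)}$ be the largest of $\|g^{(k)}\|_\infty$ for $0\le k\le k_\alpha$ and the Hölder seminorm of $g^{(k_\alpha)}$ of order $\alpha-k_\alpha$. This norm is nondecreasing in $\alpha$.

*Time points and true functions*

(A) The $X_i$ are i.i.d. measurable processes. The $T_{ik}$ are i.i.d. with density $f\ge1/B$. The $\varepsilon_{ik}$ are i.i.d. with mean zero. The three families are independent.

(B) $\|f\|_{(\alpha)}$, $\|\mu\|_{(\alpha)}$ and $\sup_t\|\gamma(\cdot,t)\|_{(\alpha)}$ are at most $B$.

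*Moments*

(C1) $E|\varepsilon|^q\le B$ and $\sup_tE|X(t)|^{2q}\le B$.

(C2) $E|\langle X-\mu,g\rangle|^{2q}\le B\langle\gamma g,g\rangle^q$ for all bounded $g$.

*Eigengap*

(D) $|\lambda_k-\lambda_j|\ge1/B$ for all $k\ne j$, where the sequence of eigenvalues is padded with zeros. In particular, $\lambda_j\ge1/B$.

### A.2 Proofs

For independent centred variables $Z_i$ and $q\ge2$, we use the inequality of Rosenthal (1970) and the Fuk–Nagaev inequality (Nagaev, 1979):
$$E\Big|\sum Z_i\Big|^q\le C_q\Big\{\Big(\sum EZ_i^2\Big)^{q/2}+\sum E|Z_i|^q\Big\},$$
$$P\Big(\Big|\sum Z_i\Big|>z\Big)\le2\exp\Big(-\frac{c_qz^2}{\sum EZ_i^2}\Big)+\frac{C_q\sum E|Z_i|^q}{z^q}.$$

The $D_l$ are mutually orthogonal projections. The function $P_{l,t}$ is bounded by $C2^l$ and vanishes outside the cell containing $t$. Polynomial reproduction and Taylor's theorem therefore give
$$\|P_lg\|_\infty\lesssim\|g\|_\infty,\qquad\|g-P_lg\|_\infty+\|D_lg\|_\infty\lesssim2^{-\alpha l}\|g\|_{(\alpha)}.\tag{A1}$$

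Throughout, $\|\cdot\|$ is the $L^2$ norm, and
$$\eta=2^{-\alpha L},\qquad\tau_{il}=2^l/m_{il}=\max(2^l/m_i,\,2^{-\alpha l}).$$
Note that $w_{il}\tau_{il}=v_l$.

**Lemma A.1:** *For every design:*

(a) *$v_0=1/n$, $v_l\le2^l/n$ and $2^{-\alpha}v_l\le v_{l+1}\le2v_l$.*

(b) *$\max\{V_J,\frac12\sum_{l\le J}(l+1)v_l\}\le S_J^2\le2(J+1)V_J$ and $S_{J+1}\le3S_J$.*

(c) *$2^{-\alpha}\eta\le\rho_n\le2\eta$ and $n^{-1/2}\le\eta\lesssim(\log n/n)^{\alpha/(2\alpha+1)}$. Moreover, $(L+1)^q2^L\eta^{q/2-1}\lesssim\Pi_n$.*

(d) *For $l\le L$, we have $w_{il}\le\eta$, $2^lv_l\le\eta$, and*
$$\sum_iw_{il}^2\tau_{il}=v_l,\qquad\sum_iw_{il}^q(\tau_{il}^{q/2}+\tau_{il}^{q-1})\le2v_l^{q/2}\eta^{q/2-1}.$$

**Proof:** Part (a) follows from $N_0=n$ and $N_l\le N_{l+1}\le2^{\alpha+1}N_l$.

The bounds on $S_J^2$ follow from $(l+1)/2<2^b\le l+1$ on $\mathcal B_b$ and the Cauchy–Schwarz inequality. If $J\in\mathcal B_b$, then $S_{J+1}-S_J\le(2^{b+1}\cdot2v_J)^{1/2}\le2S_J$.

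For (c), $L$ is well defined because $S_0=n^{-1/2}$ and $S_J$ increases. For $J\le L$ we have $2^{-\alpha J}\ge\eta$. For $J>L$ we have $S_J\ge S_{L+1}>2^{-\alpha}\eta$. Together with $S_0\le S_L\le\eta$, this gives the bounds on $\rho_n$ and the lower bound on $\eta$. Taking $2^J\asymp(n/\log n)^{1/(2\alpha+1)}$ in (2) and using (a) and (b) gives the upper bound. Finally, $L\lesssim\log n$ and $2^L\eta^{q/2-1}=\eta^{q/2-1-1/\alpha}$.

For (d), $v_l\le\eta^2$, so both $w_{il}$ and $2^lv_l$ are at most $2^{\alpha l}v_l\le\eta$. Since $\sum_iw_{il}=1$, the first sum equals $v_l$ and the second equals $v_l^{q/2}\sum_iw_{il}^{q/2}+v_l^{q-1}$. ∎

Put $H^+=H+f\otimes f$. For $p\in\{2,q\}$ and a given subject $i$, let
$$\mathcal M_p(a)=\langle H^+a,a\rangle^{p/2}+\Big(m_i^{-1}\int a^2\Big)^{p/2}+m_i^{1-p}\int|a|^p .$$

**Lemma A.2:** *We have $E|U_i(a,c)|^p\lesssim\mathcal M_p(a)\mathcal M_p(c)$. This also holds if one or both factors $Y$ in $U_i$ are replaced by $1$. Moreover, $\mathcal M_p(c)\lesssim\|c\|_\infty^p$, and for all $t$ and all real coefficients $c_l$,*
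$$\mathcal M_p(D_{l,t})\lesssim\tau_{il}^{p/2}+\tau_{il}^{p-1},\qquad\mathcal M_p(P_{l,t})\lesssim1+(2^l/m_i)^{p-1},\tag{A2}$$
$$\mathcal M_2\Big(\sum_{l\le L}c_lD_{l,t}\Big)\lesssim\sum_{l\le L}c_l^2\tau_{il},\qquad\mathcal M_p(D_lg)\lesssim\|g\|_{(\alpha)}^p2^{-\alpha lp}\tau_{il}^{p/2}.\tag{A3}$$

**Proof:** We use the averaging device of Hoeffding (1963). Let $A$ and $A'$ be the means of $a(T)Y$ and $c(T)Y$ over two disjoint sets of $\lfloor m_i/2\rfloor$ observations of subject $i$. Then $U_i(a,c)$ is the average of $AA'$ over all such pairs of sets. By Jensen's inequality and conditional independence,
$$E|U_i(a,c)|^p\le E\{E(|A|^p\mid X_i)\,E(|A'|^p\mid X_i)\}.$$
Rosenthal's inequality gives
$$E(|A|^p\mid X_i)\lesssim|\langle af,X_i\rangle|^p+\Big\{m_i^{-1}\int a^2(1+X_i^2)\Big\}^{p/2}+m_i^{1-p}\int|a|^p(1+|X_i|^p).$$
The $L^2(P)$ norm of the right side is $\lesssim\mathcal M_p(a)$. For the first term, use (C2) and $E\langle af,X\rangle^2=\langle Ha,a\rangle$. For the others, use (C1) and Minkowski's integral inequality. The Cauchy–Schwarz inequality now proves the first claim. If $Y$ is replaced by $1$, the same argument applies with $X=1$ and $\varepsilon=0$.

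The sections of $H^+$ have bounded $\|\cdot\|_{(\alpha)}$ norm. Applying (A1) in the variable with the finer level gives
$$|\langle H^+D_{l,t},D_{l',t}\rangle|\lesssim2^{-\alpha\max(l,l')}=2^{-\alpha(l+l')/2}\,2^{-\alpha|l-l'|/2}.$$
Hence $a=\sum c_lD_{l,t}$ satisfies $\langle H^+a,a\rangle\lesssim\sum c_l^22^{-\alpha l}$. By orthogonality, $\int a^2\lesssim\sum c_l^22^l$. This proves the first half of (A3).

The bounds (A2) follow from the same display, $\langle H^+P_{l,t},P_{l,t}\rangle\lesssim1$ and $\int|P_{l,t}|^p\lesssim2^{l(p-1)}$. For the second half of (A3), use (A1) and
$$\langle H^+D_lg,D_lg\rangle=\langle D_lH^+D_lg,D_lg\rangle\lesssim2^{-\alpha l}\|D_lg\|_\infty^2.\qquad∎$$

**Lemma A.3:** *Let $\|\psi\|_{(\alpha)},\|g\|_{(\alpha)}\lesssim1$, let $c_0>0$ be a constant, and let $x\ge1$. For large $n$, the following hold outside an event of probability $\lesssim e^{-x}+\Pi_n$:*

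(a) $\|(\hat H-H)\psi\|_\infty+\|\hat F-F\|_\infty+\|\hat f-f\|_\infty\lesssim\eta+(xV_L)^{1/2}$;

(b) $|\langle(\hat H-H)\psi,g\rangle|+|\langle\hat F-F,g\rangle|+|\langle\hat f-f,g\rangle|\lesssim(x/n)^{1/2}+\eta^2$;

(c) $\|\hat H-H\|_\infty\le c_0$.

**Proof:** *Bias.* The weights sum to one at each level, so $E\hat H=P_LHP_L$, $E\hat F=P_LF$ and $E\hat f=P_Lf$. By (A1), all three biases are uniformly $O(\eta)$. Next,
$$\langle(P_LHP_L-H)\psi,g\rangle=-\langle(I-P_L)HP_L\psi,(I-P_L)g\rangle-\langle(I-P_L)\psi,(I-P_L)Hg\rangle=O(\eta^2),$$
because $HP_L\psi$ and $Hg$ have bounded Hölder norms. The other two biases in (b) are $O(\eta^2)$ for the same reason. This is the plug-in property of projections (cf. Bickel & Ritov, 2003).

For the random parts it suffices to treat $\hat H\psi$. Indeed, $\hat F$ and $\hat f$ are obtained from it by taking $\psi=1$ and replacing one or both factors $Y$ by $1$.

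*Part (a).* Write $(\hat H\psi)(t)=\sum_l\sum_iw_{il}Z_{il}(t)$, where
$$Z_{il}(t)=U_i(D_{l,t},\psi)+Z_{il}'(t),\qquad Z'_{il}(t)=U_i(D_{l,t},P_l\psi-\psi)+U_i(P_{l-1,t},D_l\psi).$$
By (A1), (A2) and $2^{-\alpha l}\le\tau_{il}$,
$$E|Z_{il}'(t)|^p\lesssim2^{-\alpha lp/2}(\tau_{il}^{p/2}+\tau_{il}^{p-1}),\qquad E|Z_{il}(t)|^p\lesssim\tau_{il}^{p/2}+\tau_{il}^{p-1}.$$
For $\mathcal L\subset\{0,\dots,L\}$, put $Z_{i\mathcal L}=\sum_{l\in\mathcal L}w_{il}Z_{il}$ and $v(\mathcal L)=\sum_{l\in\mathcal L}v_l$. Apply (A3) to the sum of the leading terms. Apply Minkowski's inequality and then the Cauchy–Schwarz inequality to the sum of the terms $Z'_{il}$. This gives $EZ_{i\mathcal L}(t)^2\lesssim\sum_{l\in\mathcal L}w_{il}^2\tau_{il}$. Lemma A.1(d) then yields
$$\sum_iEZ_{i\mathcal L}(t)^2\lesssim v(\mathcal L),\qquad\sum_iE|Z_{i\mathcal L}(t)|^q\lesssim(L+1)^{q-1}\eta^{q/2-1}v(\mathcal L)^{q/2}.$$

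The function $Z_{\mathcal L}=\sum_i(Z_{i\mathcal L}-EZ_{i\mathcal L})$ is a polynomial of degree at most $r$ on each cell of level $\max\mathcal L$. Its supremum is thus at most a constant times its maximum over $r+1$ equally spaced interior points per cell. The Fuk–Nagaev inequality gives, for $y\ge1$,
$$P\big[\|Z_{\mathcal L}\|_\infty>C\{y\,v(\mathcal L)\}^{1/2}\big]\lesssim2^{\max\mathcal L}\{e^{-y}+(L+1)^{q-1}\eta^{q/2-1}\}.$$
Use this with $y=2x$ for the set of levels $l\le\min(x,L)$. Use it with $y=2^{b+2}$ for each nonempty set $\mathcal B_b\cap(x,L]$; such a set has $2^{b+1}>x$. The exponential terms sum to at most
$$e^{-x}+\sum_{b:\,2^{b+1}>x}\exp(-2^{b+1})\lesssim e^{-x}.$$
There are at most $L+1$ sets, so the other terms sum to $O(\Pi_n)$ by Lemma A.1(c). The thresholds sum to $O\{(xV_L)^{1/2}+S_L\}$, and $S_L\le\eta$.

*Part (b).* We have $\langle Z_{il},g\rangle=U_i(D_lg,P_l\psi)+U_i(P_{l-1}g,D_l\psi)$. By (A3), its $p$th absolute moment is $\lesssim2^{-\alpha lp}\tau_{il}^{p/2}$. Minkowski's inequality and Lemma A.1 give, for $p\in\{2,q\}$,
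$$\Big\{\sum_iE\Big|\sum_lw_{il}\langle Z_{il},g\rangle\Big|^p\Big\}^{1/p}\lesssim\eta^{1/2-1/p}\sum_l2^{-\alpha l}v_l^{1/2}\lesssim\eta^{1/2-1/p}n^{-1/2}.$$
Now apply the Fuk–Nagaev inequality with $z=C(x/n)^{1/2}$.

*Part (c).* By (A2), the term in braces in the definition of $\hat H(s,t)$ has $p$th absolute moment $\lesssim(1+4^l/m_i^2)^{p-1}$. Also,
$$w_{il}(1+4^l/m_i^2)\le\eta+2^lv_l\le2\eta .$$
So at each level, the $p$th absolute moments of the weighted terms sum over $i$ to $O(\eta^{p-1})$. Rosenthal's and Minkowski's inequalities give $E|(\hat H-E\hat H)(s,t)|^q\lesssim(L+1)^q\eta^{q/2}$. A grid of $O(4^L)$ points controls the supremum, so
$$E\|\hat H-E\hat H\|_\infty^q\lesssim(L+1)^q4^L\eta^{q/2}\lesssim\Pi_n,$$
because $2^L\eta\le1$. Markov's inequality and $\eta\to0$ finish the proof. ∎

The next lemma is a uniform-norm version of the residual bound of Davis and Kahan (1970). Write $\Delta=\hat\gamma-\gamma$, $\lambda=\lambda_j$ and $\phi=\phi_j$. Since $\phi=\gamma\phi/\lambda$, we have $\|\phi\|_{(\alpha)}\lesssim1$.

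**Lemma A.4:** *If $\|\Delta\|_\infty\le1/(4B)$, then*
$$d_\infty(\hat\phi_j,\phi)\lesssim\|\Delta\phi\|_\infty,\qquad|\hat\lambda_j-\lambda|\lesssim|\langle\Delta\phi,\phi\rangle|+\|\Delta\phi\|^2 .$$

**Proof:** By Weyl's inequality, $\hat\lambda_j\ge3/(4B)$, and the rest of the spectrum of $\hat\gamma$ is at distance at least $3/(4B)$ from $\lambda$. Write $\phi=a\hat\phi_j+z$ with $z\perp\hat\phi_j$, choosing the sign so that $a\ge0$. From $(\hat\gamma-\lambda)\phi=\Delta\phi$ we get $\|z\|\le(4B/3)\|\Delta\phi\|\le1/3$. Hence $a\ge1/2$ and $\|\hat\phi_j-\phi\|\lesssim\|\Delta\phi\|$.

The eigenvalue bound follows from
$$a(\hat\lambda_j-\lambda)=\langle\Delta\phi,\phi\rangle+\langle\Delta\phi,\hat\phi_j-\phi\rangle .$$
The uniform bound then follows from the boundedness of $\hat\gamma$ and the identity
$$\hat\lambda_j(\hat\phi_j-\phi)=\hat\gamma(\hat\phi_j-\phi)+\Delta\phi+(\lambda-\hat\lambda_j)\phi .\qquad∎$$

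**Proof of Theorem 3.1:** The functions $\psi=\phi/f$ and $\phi^2/f$ have bounded Hölder norms. Work on the event where Lemma A.3 holds for this $\psi$ and for $g\in\{\psi,\phi^2/f\}$.

Put $u=\eta+(xV_L)^{1/2}\le2x^{1/2}\eta$. This tends to zero uniformly over designs and over $x\le2\log n$. So $\tilde f=\hat f\ge1/(2B)$ for large $n$.

Let $\Gamma=H-F\otimes F$, $\hat\Gamma=\hat H-\hat F\otimes\hat F$, $\Xi=\hat\Gamma-\Gamma$ and $e=\phi/\hat f-\psi$. Then
$$\|\Xi\psi\|_\infty+\|e\|_\infty\lesssim u,\qquad\|\Delta\|_\infty\lesssim c_0+u .$$
Lemma A.4 therefore applies if $c_0$ is small. Part (b) follows because, uniformly on $[0,1]$,
$$\Delta\phi=(\Xi\psi+\hat\Gamma e)/\hat f+(1/\hat f-1/f)\Gamma\psi=O(u).$$

For (a), expand $\langle\Delta\phi,\phi\rangle=\langle\hat\Gamma(\psi+e),\psi+e\rangle-\langle\Gamma\psi,\psi\rangle$. Using $\Gamma\psi=\lambda f\phi$ and $e=-\phi(\hat f-f)/f^2+O(u^2)$, we get
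$$\langle\Delta\phi,\phi\rangle=\langle(\hat H-H)\psi,\psi\rangle-2\langle F,\psi\rangle\langle\hat F-F,\psi\rangle-2\lambda\langle\hat f-f,\phi^2/f\rangle+O(u^2).$$
Hence $|\hat\lambda_j-\lambda|\lesssim(x/n)^{1/2}+u^2$. Finally, $u^2\lesssim x(\log n/n)^{2/3}\lesssim(x/n)^{1/2}$. ∎

**Proof of Corollary 3.2:** If $q>6+4/\alpha$, then $\kappa>1$. Part (a) follows by taking $x=2\log n$ and using the Borel–Cantelli lemma.

For (b), let $N(h)=\sum_i\min(1,m_ih)$, so that $nh\le N(h)\le n$. The square bracket in $b_n$ is at least $\frac12\sum_i(m_i\omega_i)^2/\min(1,m_ih)$. By the Cauchy–Schwarz inequality this is at least $1/\{2N(h)\}$. Hence $R_n\lesssim b_n$.

Round a nearly optimal $h$ up to a dyadic number $2^{-J}\ge1/n$. Then
$$4^{-J}+\{\log n/N(2^{-J})\}^{1/2}\lesssim R_n\lesssim(\log n/n)^{2/5},$$
so $J\asymp\log n$. For $l\le J$,
$$1/v_l=\sum_i\min(m_i2^{-l},4^l)\ge\min(2^{J-l},4^l)\,N(2^{-J}).$$
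Thus $V_J\le4/N(2^{-J})$ and $V_J\log n\lesssim R_n^2$. Lemma A.1(b) gives $\rho_n\lesssim R_n$. If $L\le J$, we are done. If $L>J$, the same lemma gives $(V_L-V_J)\log n\lesssim S_L^2\lesssim\rho_n^2$. ∎

**Proof of Theorem 3.3:** We hide a perturbation along a random path of a tree and bound a second moment, as Arias-Castro, Candès, Helgason, and Zeitouni (2008) do for path detection. Revealing a latent amplitude to obtain a regression problem is also used by Belhakem (2026). Here an additional random component limits what even a completely observed curve can reveal.

*Step 1: a tree of smooth functions.* The root is $[0,1/2]$, and the children of an interval are its second and third quarters. Nodes of depth $d$ have length $2^{-l_d}$, where $l_d=2d+1$. We use the depths $0\le d\le\bar d=\lfloor(L+1)/2\rfloor$.

Fix $\chi\in C^\infty(\mathbb R)$ with $0\le\chi\le1$, with $\chi=0$ outside $(0,1)$, and with $\chi=1$ on $[1/4,3/4]$. Let $\chi_I$ be $\chi$ rescaled to the node $I$, and put $e_I(t)=\chi_I(t)-\chi_I(1-t)$. Each $e_I$ is antisymmetric about $1/2$. We claim that
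$$|c_I|\le A|I|^\alpha\ \text{ for all }I\quad\Longrightarrow\quad\Big\|\sum_Ic_Ie_I\Big\|_{(\alpha)}\lesssim A.\tag{A4}$$
Derivatives of order less than $\alpha$ are bounded by a geometric series over depths.

If $\alpha$ is an integer, note that the derivatives of $\chi_I$ vanish outside the open first and fourth quarters of $I$. These sets are disjoint for distinct nodes. So at most one term contributes to the $\alpha$th derivative at any point.

Otherwise, put $\beta=\alpha-k_\alpha\in(0,1)$. An increment of the $k_\alpha$th derivative over a distance $h$ is
$$\lesssim A\sum_d\min\{2^{-\beta l_d},\,h2^{(1-\beta)l_d}\}\lesssim Ah^\beta .$$
This proves (A4).

*Step 2: amplitudes.* For $l\in\mathcal B_b$ with $l\le L+1$, put
$$a^{(l)}=2^{b/2}v_l\Big(\sum_{l'\in\mathcal B_b,\ l'\le L+1}v_{l'}\Big)^{-1/2}.$$
Put $a^{(l)}=0$ for $l>L+1$. Then $\sum_la^{(l)}=S_{L+1}$, and
$$\sum_{l\le k}(a^{(l)})^2/v_l\le\sum_{b:\,2^b\le k+1}2^b\le2(k+1).$$
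Let $a_d=a^{(2d)}+a^{(2d+1)}$. By Lemma A.1 and $l_d\le L+2$,
$$\sum_da_d=S_{L+1}\asymp\eta,\qquad a_d\lesssim2^{-\alpha l_d},\qquad\sum_{d'\le d}a_{d'}^2/v_{l_{d'}}\lesssim d+1.\tag{A5}$$
For a path $\pi=(I_0,\dots,I_{\bar d})$ from the root, define $g_\pi=\delta\sum_da_de_{I_d}$, where $\delta\in(0,1)$ is a small constant. Then $\|g_\pi\|_{(\alpha)}\lesssim\delta$. Each $\chi_{I_d}$ equals one at the midpoint of $I_{\bar d}$, so $\|g_\pi\|_\infty=\delta S_{L+1}$. This is at most $1/4$ for large $n$.

*Step 3: the models.* Take $f=1$ and standard normal errors. For $g=0$ or $g=g_\pi$, let
$$X(t)=\sum_{k=1}^{j-1}\{2(k+2)\}^{1/2}\xi^{(k)}\cos(2\pi kt)+\xi\{1+g(t)\}+\frac12\sum_I|I|^{\alpha/2}\zeta_Ie_I(t),$$
where all $\xi^{(k)}$, $\xi$ and $\zeta_I$ are independent standard normal.

The last term has covariance $K=\frac14\sum_I|I|^\alpha e_I\otimes e_I$, and $\|K\|_\infty\le1/4$. Its sections have bounded Hölder norm by (A4). For $\alpha=2$, every second partial derivative of $K$ has at most one nonzero term at each point, and so is uniformly bounded.

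The cosines are eigenfunctions, with eigenvalues at least $3$. The operator $(1+g)\otimes(1+g)+K$ annihilates them. Its largest eigenvalue $\lambda$ lies in $[1,2]$, and its other eigenvalues are at most $1/4$. So $\lambda_j=\lambda$, and the model lies in $\mathcal P_\alpha$ when $B$ is large enough.

Since $K1=0$, the eigenequation shows that $\phi_j$ is proportional to $1+\tilde g$, where $\tilde g=(I-K/\lambda)^{-1}g$. The function $\tilde g$ is antisymmetric, and
$$\tfrac45\|g\|_\infty\le\|\tilde g\|_\infty\le\tfrac43\|g\|_\infty .$$
Thus $\phi_j=1$ when $g=0$. When $g=g_\pi$,
$$d_\infty(\phi_j,1)\ge\frac{\|\tilde g\|_\infty}{(1+\|\tilde g\|^2)^{1/2}}\ge\frac{\delta S_{L+1}}2\gtrsim\delta\rho_n.\tag{A6}$$

*Step 4: a more informative experiment.* Call depth $d$ *coarse* for subject $i$ if $2^{l_d(\alpha+1)}\le m_i$, and *fine* otherwise. Write $g=\sum_I\theta_Ie_I$, and let $g^{(i)}$ be the part of this sum at depths that are fine for subject $i$. Suppose that we observe:

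- all $T_{ik}$, $\xi_i$ and $\xi_i^{(k)}$, and $\zeta_{iI}$ at the fine nodes;
- $\xi_i\theta_I+\frac12|I|^{\alpha/2}\zeta_{iI}$ at the coarse nodes;
- $\xi_ig^{(i)}(T_{ik})+\varepsilon_{ik}$ for every $k$.

Each $Y_{ik}$ is a function of these variables that does not involve $g$. It therefore suffices to bound the total variation distance in this experiment. Given the first group of variables, it is a Gaussian shift experiment. Let $\Lambda_\pi$ be the likelihood ratio of $g_\pi$ to $g=0$.

Let two paths $\pi,\pi'$ have their last common node at depth $\nu$. Put
$$z_{id}=\delta^2a_d^22^{-l_d}m_{il_d},\qquad y_{i\nu}=\sum_d2^{-(d-\nu)_+}z_{id}.$$
The Gaussian shift formula, followed by integration over the times, gives
$$E_0(\Lambda_\pi\Lambda_{\pi'}\mid\xi_1,\dots,\xi_n)=\prod_i\exp\Big(4\xi_i^2\sum_{\text{coarse }d\le\nu}z_{id}\Big)\Big\{\int\exp\big(\xi_i^2g_\pi^{(i)}g_{\pi'}^{(i)}\big)\Big\}^{m_i}.$$
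The products $e_{I_d}e_{I'_{d'}}$ are nonnegative. They vanish if $\min(d,d')>\nu$, and otherwise their integrals are at most $2\cdot2^{-\max(l_d,l_{d'})}$. Hence
$$m_i\int g_\pi^{(i)}g_{\pi'}^{(i)}\le2\sum_{\min(d,d')\le\nu}2^{-|d-d'|}(z_{id}z_{id'})^{1/2}\le6y_{i\nu},$$
where the last step uses $2(zz')^{1/2}\le z+z'$.

Let $\Omega=\{\max_i\xi_i^2S_{L+1}^2\le1\}$. By Lemma A.1(c), $P(\Omega)\to1$ uniformly over designs. Since $e^y\le1+2y$ on $[0,1]$, the conditional expectation above is at most $\exp(16\sum_i\xi_i^2y_{i\nu})$ on $\Omega$. By (A5),
$$y_{i\nu}\le\delta^2\sum_da_d^22^{\alpha l_d}\lesssim\delta^2,\qquad\sum_iy_{i\nu}=\delta^2\sum_d2^{-(d-\nu)_+}\frac{a_d^2}{v_{l_d}}\lesssim\delta^2(\nu+1).$$
Also $E\exp(y\xi^2)\le e^{2y}$ for $0\le y\le1/4$. For small $\delta$, it follows that
$$E_0(1_\Omega\Lambda_\pi\Lambda_{\pi'})\le\exp\{C\delta^2(\nu+1)\}.$$

*Step 5: conclusion.* Let $\bar\Lambda$ be the average of $\Lambda_\pi$ over all paths. For two independent uniform paths, $P(\nu\ge d)\le2^{-d}$. So $\delta$ can be fixed, independently of the design, such that $E_0(1_\Omega\bar\Lambda^2)\le1+1/32$.

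Take $n$ so large that $P(\Omega^c)\le1/32$. The probability of $\Omega$ is the same under all the models, so
$$E_0\{1_\Omega(\bar\Lambda-1)^2\}=E_0(1_\Omega\bar\Lambda^2)-P(\Omega)\le1/16 .$$
Thus $E_0|\bar\Lambda-1|\le1/4+2P(\Omega^c)<1/2$. Every test of $g=0$ against the family $\{g_\pi\}$ therefore has an error probability of at least $1/4$ under some model. Together with (A6), this proves the eigenfunction bound.

For the eigenvalue, take $g=0$ and let $\xi$ have variance $1$ or $1+n^{-1/2}$. The two values of $\lambda_j$ differ by $n^{-1/2}$. The Kullback–Leibler divergence is at most that of the $n$ scores $\xi_i$, which is at most $1/4$. By Pinsker's inequality the total variation distance is below $1/2$, and the bound follows. ∎

**Proof of Theorem 3.4:** We use the method of Lepskii (1991). Take $r=\lceil\bar\alpha\rceil-1$. The constants in Lemmas A.1–A.4, and hence in Theorem 3.1, are then uniform over $\alpha\in[1,\bar\alpha]$. Also $\kappa\ge(q-4)/6>0$, and the classes $\mathcal P_\alpha$ decrease as $\alpha$ increases.

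Split $V_L$ at $J=\lfloor\frac12\log_2(n\rho_n^2)\rfloor$. Lemma A.1 gives
$$V_L\le\frac{2^{J+1}}n+\frac{2S_L^2}{J+1}\lesssim\frac{\rho_n^2}{\log(en\rho_n^2)}.\tag{A7}$$

The function $\rho_n(\alpha)$ is continuous and nonincreasing. Put $\alpha_0=\bar\alpha$. Choose $\alpha_k$ with $\rho_n(\alpha_k)=2^k\rho_n(\bar\alpha)$ as long as this value is below $\rho_n(1)$, and end the list with $\alpha=1$. The list has $O(\log n)$ members, and $\rho^{(k)}:=\rho_n(\alpha_k)\ge2^{k-1}n^{-1/2}$.

Let $\hat\phi^{(k)}$ be the estimator built with $\alpha_k$. For a constant $A$, let $\hat k$ be the smallest $k$ such that
$$d_\infty(\hat\phi^{(k)},\hat\phi^{(k')})\le2A\rho^{(k')}\quad\text{for all }k'>k .$$
Set $\check\phi_j=\hat\phi^{(\hat k)}$.

For a model in $\mathcal P_\alpha$, let $k^*$ be the first index with $\alpha_{k^*}\le\alpha$. Then $\rho^{(k^*)}\le2\rho_n(\alpha)$. For each $k\ge k^*$, apply Theorem 3.1 with $x=\min\{z^2(k+1),2\log n\}$, where $z\ge1$. By (A7),
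$$d_\infty(\hat\phi^{(k)},\phi_j)\le Cz\rho^{(k)}\quad\text{for all }k\ge k^*,$$
outside an event of probability $\lesssim e^{-z^2}+o(1)$. Choose $z$ so that this probability is below $\epsilon$ for large $n$, and put $A=Cz$. On the remaining event, $\hat k\le k^*$. The triangle inequality then gives $d_\infty(\check\phi_j,\phi_j)\le3A\rho^{(k^*)}\le6A\rho_n(\alpha)$. ∎

**Proof of Corollary 4.1:** (a) Here $v_l\asymp2^l/(nm)+4^{-l}/n$, so $S_J\asymp n^{-1/2}+\{(J+1)2^J/(nm)\}^{1/2}$. Minimising in (2) gives the result.

(b) For $8^l\le n$ we have $N_l\asymp n+n^\beta8^l$, so $v_l\asymp\min(2^l/n,\,4^{-l}n^{-\beta})$. This decays geometrically on both sides of a peak at $2^{l^*}\asymp n^{(1-\beta)/3}$. Thus
$$S_J\asymp n^{-(2+\beta)/6}(\log n)^{1/2}\quad\text{for }l^*\le J\le\log_8n .$$
At the upper end of this range, $4^{-J}$ is negligible. For $J<l^*$, we have $4^{-J}\gtrsim n^{-2(1-\beta)/3}$, which is of larger order than the displayed value because $\beta>2/5$. This gives $\rho_n$. The value of $R_n$ follows from $N(h)\asymp nh+n^\beta$ for $1/n\le h\le1$.

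(c) Splitting the sum at $i\asymp nz^{-2/3}$ gives $\sum_i\min(m_i,z)\asymp nz^{1/3}$ for $1\le z\le n^{3/2}$. Hence $v_l\asymp1/n$ and $S_J\asymp(J+1)n^{-1/2}$ for $l\le J\le\log_4n$. This gives $\rho_n$. The same estimate gives $N(h)\asymp nh^{2/3}$ for $1/n\le h\le1$, and minimising over $h$ gives $R_n$. ∎
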